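# A short convergence proof for the inexact Newton–GMRES method without line search for symmetric nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short convergence proof for the inexact Newton–GMRES iteration in which a full step is accepted by comparing the actual and predicted reductions of the residual norm. The Jacobian is continuous and symmetric. We assume that the iteration does not break down and has an accumulation point with nonsingular Jacobian. We also assume that each step either meets a fixed relative tolerance below one, or uses at least two GMRES iterations (one for a definite Jacobian) from an initial guess no worse than zero. The whole sequence then converges to a solution, and does so superlinearly exactly when the relative linear residuals tend to zero. A single inequality gives both the convergence of the iterates and the rate. Examples show that none of the three assumptions can simply be dropped.

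*Keywords:* Inexact Newton method; GMRES method; Symmetric nonlinear equations; Global convergence; Superlinear convergence

## 1. Introduction

This paper concerns the system

$$g(x)=0,\qquad x\in\mathbf R^n, \tag{1.1}$$

where $g:\mathbf R^n\to\mathbf R^n$ has a continuous, symmetric Jacobian $H(x)$. The stationary points of a twice continuously differentiable function are described by such a system. We write $g_k=g(x_k)$ and $H_k=H(x_k)$, and use the Euclidean norm and its induced matrix norm.

An inexact Newton method takes as its step an approximate solution of

$$H_kv=-g_k. \tag{1.2}$$

The local theory is due to Dembo, Eisenstat and Steihaug [5]. Eisenstat and Walker [6] developed a global theory based on comparing actual and predicted reductions of $\|g\|$. Krylov solvers for (1.2), in particular GMRES [9], were studied in this setting by Brown [1], Brown and Saad [2,3] and Cătinaş [4]. For gradient systems, the Newton-MR method [8] combines a minimum residual solver with an Armijo line search.

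Wang and Zhu [10] proposed a Newton–GMRES method for (1.1) with an acceptance rule in place of a line search. Their main result is its global convergence and local superlinear rate. Our purpose is to give a short, self-contained proof of these two properties.

The shortest earlier route we know combines a GMRES residual bound with two separate arguments. The first, from [6], traps the iterates near an accumulation point: it bounds the step length, places the next iterate in a larger neighbourhood, and uses a lower bound on $\|g\|$ to return it to a smaller one. The second, from [5], assumes convergence and derives the rate from an error identity.

We observe that the first argument can be omitted. The error identity remains valid wherever the next iterate lies, so it can be used before convergence is known. Near a nonsingular zero $x_*$ it gives

$$\|x_{k+1}-x_*\|\le \tfrac12\|x_k-x_*\|+\text{const}\cdot\|g_k\|,$$

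which both traps the iterates and makes them converge once $g_k\to0$. The ingredients are classical: the identity and the rate criterion come from [5], the divergent-series condition in Theorem 4.1 from [6], and the polynomial bounds from the theory of minimum residual methods [7,9]. Our contribution is the shorter derivation.

Only the abstract, the introduction and the opening of Section 2 of [10] were available to us. We have therefore reconstructed the acceptance rule and formulated the hypotheses from that description, and cannot certify that they coincide with the numbered statements of [10]. For this reason we allow an arbitrary rule for choosing among acceptable steps. We also prove, under explicit conditions, the residual and predicted-reduction bounds announced there. No lemma of [10] is used.

Section 2 describes GMRES and the algorithm. Section 3 proves two lemmas, and Section 4 derives the convergence results. Section 5 gives examples concerning the assumptions, and Section 6 concludes.

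## 2. GMRES preliminaries and description of the algorithm

Fix $x_k$ with $g_k\ne0$. For an initial guess $v_0$, put $r_0=-g_k-H_kv_0$ and

$$K(H_k,r_0,i)=\operatorname{span}\{r_0,H_kr_0,\dots,H_k^{i-1}r_0\}.$$

For $i\ge1$, the GMRES iterate $v_i$ minimizes $\|g_k+H_kv\|$ over $v_0+K(H_k,r_0,i)$. If $p(t)=1-tq(t)$ is a polynomial of degree at most $i$, comparison with $v=v_0+q(H_k)r_0$ gives

$$\|g_k+H_kv_i\|\le\|p(H_k)\|\,\|r_0\|. \tag{2.1}$$

In particular, if $H_k$ is nonsingular, the Cayley–Hamilton theorem shows that $v_n$ is the Newton step.

The actual and predicted reductions are

$$\operatorname{Ared}_k(v)=\|g_k\|-\|g(x_k+v)\|,\qquad \operatorname{Pred}_k(v)=\|g_k\|-\|g_k+H_kv\|.$$

**Algorithm.** Choose $x_0\in\mathbf R^n$ and $\xi\in(0,1)$, and set $k=0$.

1. If $g_k=0$, stop.
2. Apply GMRES to (1.2) and select, by any rule, an iterate $v$ satisfying
$$\operatorname{Ared}_k(v)\ge\xi\operatorname{Pred}_k(v)\ge0. \tag{2.2}$$
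3. Set $s_k=v$ and $x_{k+1}=x_k+s_k$. Increase $k$ by one and return to Step 1.

The algorithm *breaks down* if no GMRES iterate satisfies (2.2). In terms of the relative linear residual $\eta_k=\|g_k+H_ks_k\|/\|g_k\|$, the test reads

$$\eta_k\le1,\qquad \|g_{k+1}\|\le\bigl(1-\xi(1-\eta_k)\bigr)\|g_k\|. \tag{2.3}$$

The zero step passes this test, so some minimal progress must be required of the inner iteration. Fix $\bar\eta\in[0,1)$. We call a vector $v$ *admissible* at $x_k$ if at least one of the following holds:

- **(a)** $v=v_i$ with $i\ge2$, and $\|r_0\|\le\|g_k\|$;
- **(b)** $v=v_1$, $H_k$ is positive or negative definite, and $\|r_0\|\le\|g_k\|$;
- **(c)** $\|g_k+H_kv\|\le\bar\eta\|g_k\|$.

The condition on $r_0$ holds for the usual choice $v_0=0$. Case (c) includes every implementation that secures a uniform residual bound below one by other means.

## 3. Properties of the algorithm

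The first lemma is the only place where symmetry is needed.

**Lemma 3.1.** *Suppose that the singular values of $H_k$ lie in $[m,M]$, where $m>0$, and put $\tau=\max\{\bar\eta,\,1-m^2/M^2\}<1$. Then every admissible $v$ satisfies*

$$\|g_k+H_kv\|\le\tau\|g_k\|,\qquad\text{equivalently}\qquad \operatorname{Pred}_k(v)\ge(1-\tau)\|g_k\|.$$

**Proof.** Case (c) is immediate. In case (a), take $p(t)=1-t^2/M^2$. In case (b), take $p(t)=1-t/M$ or $1+t/M$ according as $H_k$ is positive or negative definite. In both cases $p$ maps the eigenvalues of $H_k$ into $[0,1-m^2/M^2]$. Symmetry gives $\|p(H_k)\|\le\tau$, and (2.1) applies. ∎

Now let $x_*$ be any point at which $H$ is nonsingular, and write $d_k=\|x_k-x_*\|$. By continuity, there are constants $0<m\le M$ and a closed ball $U$ of radius $\delta>0$ about $x_*$ such that, for all $x,y\in U$, the singular values of $H(x)$ lie in $[m,M]$ and $\|H(x)-H(y)\|\le m/2$. Put

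$$\omega(t)=\max\{\|H(x)-H(y)\|:\ x,y\in U,\ \|x-y\|\le t\}.$$

Then $\omega$ is nondecreasing, $\omega\le m/2$, and $\omega(t)\to0$ as $t\to0$. If $H$ is Lipschitz near $x_*$ with constant $L$, we take $U$ small enough that $\omega(t)\le Lt$. Integrating $H$ along a segment gives

$$\|g(y)-g(x)-H(x)(y-x)\|\le\omega(\|y-x\|)\,\|y-x\|,\qquad x,y\in U. \tag{3.1}$$

**Lemma 3.2.** *If $g(x_*)=0$ and $x_k\in U$, then*

$$\Bigl|\,\|H_k(x_{k+1}-x_*)\|-\eta_k\|g_k\|\,\Bigr|\le\omega(d_k)\,d_k. \tag{3.2}$$

*In particular, whether or not $x_{k+1}$ belongs to $U$,*

$$d_{k+1}\le\tfrac12d_k+\|g_k\|/m. \tag{3.3}$$

**Proof.** We have

$$H_k(x_{k+1}-x_*)=\bigl[g_k+H_ks_k\bigr]-\bigl[g_k+H_k(x_*-x_k)\bigr].$$

The first bracket has norm $\eta_k\|g_k\|$. The second has norm at most $\omega(d_k)d_k$, by (3.1) with $x=x_k$ and $y=x_*$. This proves (3.2). For (3.3), use $\|H_k(x_{k+1}-x_*)\|\ge md_{k+1}$, $\eta_k\le1$ and $\omega\le m/2$. ∎

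## 4. Convergence analysis

If the algorithm stops in Step 1, it has solved (1.1). For an infinite run we use the following assumptions.

**Assumption 1.** The sequence $\{x_k\}$ has an accumulation point $x_*$ at which $H(x_*)$ is nonsingular.

**Assumption 2.** Every step $s_k$ is admissible.

**Theorem 4.1.** *Suppose that the algorithm generates an infinite sequence $\{x_k\}$.*

1. *If $\sum_k(1-\eta_k)=\infty$, then $g_k\to0$. The series diverges under Assumptions 1 and 2.*
2. *If Assumption 1 holds and $g_k\to0$, then $g(x_*)=0$ and $x_k\to x_*$.*
3. *Under the hypotheses of part 2, the convergence is Q-superlinear, that is, $d_{k+1}/d_k\to0$, if and only if $\eta_k\to0$. If moreover $H$ is Lipschitz near $x_*$ and $\eta_k=O(\|g_k\|^\alpha)$ with $0<\alpha\le1$, then $d_{k+1}=O(d_k^{1+\alpha})$.*

**Proof.** (1) By (2.3),

$$\|g_k\|\le\|g_0\|\exp\Bigl(-\xi\sum_{j<k}(1-\eta_j)\Bigr),$$

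which proves the first claim. Under Assumptions 1 and 2, infinitely many $x_k$ lie in $U$. By Lemma 3.1, each of them contributes at least $1-\tau$ to the series, whose terms are all nonnegative.

(2) Continuity gives $g(x_*)=0$. Choose $N$ such that $x_N\in U$ and $\|g_k\|\le m\delta/2$ for all $k\ge N$. By (3.3) and induction, $d_k\le\delta$ for all $k\ge N$. Taking upper limits in (3.3) gives $\limsup d_k\le\frac12\limsup d_k$, so $d_k\to0$.

(3) For $x_k\in U$, (3.1) and the mean value inequality give $\frac m2d_k\le\|g_k\|\le Md_k$. In particular $d_k>0$. Dividing (3.2) by $d_k$, we obtain

$$m\,\frac{d_{k+1}}{d_k}\le M\eta_k+\omega(d_k),\qquad \frac m2\,\eta_k\le M\,\frac{d_{k+1}}{d_k}+\omega(d_k). \tag{4.1}$$

Since $\omega(d_k)\to0$, the equivalence follows. Under the additional hypotheses, the right side of the first inequality is $O(d_k^\alpha)$. ∎

This completes the proof of the main result. GMRES entered only through cases (a) and (b) of Lemma 3.1. The theorem therefore also holds for restarted, preconditioned or damped steps that satisfy (2.2), with admissibility understood as in (c).

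**Remark 4.1.** Assumption 1 is automatic in two common settings.

- The level set $\{x:\|g(x)\|\le\|g_0\|\}$ is compact and $H$ is nonsingular on it. By (2.3), this set contains all the iterates.
- Assumption 2 holds and the singular values of all $H_k$ lie in a fixed interval $[m,M]$ with $m>0$. Then $\|g_k\|$ decreases geometrically by Lemma 3.1 and (2.3). Since $m\|s_k\|\le\|H_ks_k\|\le2\|g_k\|$, the iterates converge, and the singular values of $H$ at the limit are at least $m$.

We next show that, near a solution, the acceptance test permits the accurate steps needed for a superlinear rate.

**Theorem 4.2.** *Let $g(x_*)=0$ with $H(x_*)$ nonsingular. There is a closed ball $V\subset U$ about $x_*$, of positive radius, with the following properties.*

1. *At any $x_k\in V$ with $g_k\ne0$, every admissible vector satisfies (2.2). In particular, the Newton step $v_n$ does.*
2. *If $H$ is Lipschitz near $x_*$, the same holds for every GMRES iterate started from $v_0=0$, admissible or not.*

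*Moreover, if $x_0$ is close enough to $x_*$, the algorithm does not break down, and under Assumption 2 it either stops at $x_*$ or converges to $x_*$.*

**Proof.** In both cases $\operatorname{Pred}_k(v)\ge0$, so $\|v\|\le2\|g_k\|/m\le2Md_k/m$. For $V$ small enough we thus have $x_k+v\in U$, and (3.1) gives

$$\operatorname{Ared}_k(v)\ge\operatorname{Pred}_k(v)-\omega(\|v\|)\|v\|.$$

In case 1, Lemma 3.1 yields

$$\omega(\|v\|)\|v\|\le\frac{2\,\omega(2Md_k/m)}{m(1-\tau)}\operatorname{Pred}_k(v).$$

In case 2, the least squares residual $g_k+H_kv$ is orthogonal to $H_kv$. Hence

$$m^2\|v\|^2\le\|H_kv\|^2=\|g_k\|^2-\|g_k+H_kv\|^2\le2\|g_k\|\operatorname{Pred}_k(v),$$

and so

$$\omega(\|v\|)\|v\|\le L\|v\|^2\le\frac{2LMd_k}{m^2}\operatorname{Pred}_k(v).$$

In either case the coefficient of $\operatorname{Pred}_k(v)$ is at most $1-\xi$ when $V$ is small enough. This proves (2.2).

Let $\rho$ be the radius of $V$, and take $x_0\in V$ with $\|g_0\|\le m\rho/2$. By (2.3) and (3.3), all iterates stay in $V$, where an acceptable step exists. By (3.1), $x_*$ is the only zero of $g$ in $V$, so a finite run stops there. An infinite run has an accumulation point in $V$, where $H$ is nonsingular, and Theorem 4.1 applies. ∎

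Thus any prescribed tolerances tending to zero can eventually be met in Step 2. Likewise, in case 2, a rule that continues GMRES for as long as (2.2) holds eventually takes Newton steps.

**Remark 4.2 (matrix-free implementation).** Take $v_0=0$, and replace each product $H_kq_j$ in the Arnoldi process by

$$w_j=\frac{g(x_k+\theta_kq_j)-g_k}{\theta_k},\qquad 0<\theta_k\to0,$$

where the $q_j$ are the orthonormal Arnoldi vectors. As observed by Brown [1], the result is exact GMRES for

$$A_k=H_k+\sum_j(w_j-H_kq_j)q_j^T,$$

because $A_kq_j=w_j$. Define $\operatorname{Pred}_k$, $\eta_k$ and condition (c) using $A_k$. For an infinite run satisfying Assumptions 1 and 2, convergence to a solution and the superlinear criterion remain valid.

Indeed, uniform continuity of $H$ on compact sets gives numbers $\varepsilon_k\to0$ with $\|A_k-H_k\|\le\varepsilon_k$ whenever $x_k\in U$. For those indices, the polynomials of Lemma 3.1 satisfy $\|p(A_k)\|\le\tau+O(\varepsilon_k)$. Since (2.1) does not need symmetry, $g_k\to0$ follows as before.

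Next, (3.2) holds with $A_k$ in place of $H_k$ and $\omega(d_k)+\varepsilon_k$ in place of $\omega(d_k)$. Once $\varepsilon_k\le m/10$, the singular values of $A_k$ lie in $[0.9m,1.1M]$, so $d_{k+1}\le\frac23d_k+2\|g_k\|/m$. The proof of part 2 applies with the threshold $m\delta/6$. Dividing the modified (3.2) by $d_k$ gives the superlinear criterion.

## 5. Examples

**Example 5.1 (breakdown).** Let $n=1$ and $g(x)=5x+4\sin x$. Then $1\le H(x)\le9$, $H$ is Lipschitz, and the level sets of $|g|$ are compact. At $x_0=\pi$, every GMRES iterate equals the Newton step $-5\pi$, whatever the initial guess. Since

$$|g(-4\pi)|=20\pi>5\pi=|g(\pi)|,$$

the test (2.2) fails. Hence, even under these strong conditions, a global theorem for undamped GMRES steps with a monotone acceptance test must exclude breakdown.

**Example 5.2 (Assumption 2).** Let $g(x)=Hx$ with $H=\operatorname{diag}(1,-1)$, and take $x_0=(1,-1)^T$ and $v_0=0$. Then $g_0=(1,1)^T$ is orthogonal to $Hg_0$, so $v_1=0$. This step satisfies (2.2). Selecting it repeatedly gives a constant sequence that satisfies Assumption 1 but does not solve (1.1). Thus symmetry and nonsingularity alone do not give a residual bound with $\tau<1$ for the first GMRES iterate.

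**Example 5.3 (Assumption 1).** Let $n=1$, $g(x)=e^x$ and $\xi\le1-e^{-1}$. The Newton step $s_k=-1$ is always admissible and always accepted. We have $g_k\to0$, as part 1 of Theorem 4.1 requires, but $x_k\to-\infty$ and (1.1) has no solution.

## 6. Conclusions

For an infinite run with admissible steps and a nonsingular accumulation point, the convergence analysis reduces to two estimates. A polynomial of degree at most two forces $g_k\to0$. Inequality (3.2) then gives convergence of the whole sequence, the exact criterion for a superlinear rate, and order $1+\alpha$ when the Jacobian is locally Lipschitz and $\eta_k=O(\|g_k\|^\alpha)$, $0<\alpha\le1$. Breakdown cannot occur near a nonsingular solution, although it can occur farther away.
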